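# Can data-driven tuning eat the free lunch of spectral truncation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini showed that truncating the spectrum of the kernel matrix lowers the maximum risk of optimally tuned kernel ridge regression (KRR) over the unit ball of the RKHS. In that comparison, the regularization parameter is fixed before the data are seen. We ask what happens when it may depend on the data in an arbitrary way. For every kernel, we show that this lowers the maximum risk of the full KRR by less than 9%, up to a nearly parametric remainder. For eigendecay $i^{-\beta}$, we characterize the asymptotically smallest maximum risk over all tuning rules and find a sharp threshold. If $\beta\le3$, no rule improves on the best fixed parameter. If $\beta>3$, Mallows' $C_p$ strictly improves on it, without knowing the radius of the ball. The improvement is always less than 85% of the gain from truncation, although it exceeds 73% of it for large $\beta$. When both estimators are tuned from the data, the advantage of truncation becomes strictly larger, for every $\beta>1$. Some condition on the spectrum is needed: there are kernels for which the $C_p$-tuned full KRR beats every truncated KRR with fixed parameters.

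## 1 Introduction

Consider the fixed design regression model
$$y_i=f^*(x_i)+w_i,\quad i=1,\dots,n,\qquad w\sim N(0,\sigma^2I_n),$$
where $\sigma$ is known and $f^*$ lies in the unit ball $\mathbb B_{\mathcal H}$ of a reproducing kernel Hilbert space (RKHS) with kernel $\mathbb K$. Kernel ridge regression (KRR) minimizes $\frac1n\sum_i(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2$. The spectrally-truncated KRR (ST-KRR), denoted $\tilde f_{r,\lambda}$, keeps only the top $r$ eigenvalues of the kernel matrix $K=\frac1n(\mathbb K(x_i,x_j))$. Amini [1] computed its exact maximum risk and showed that
$$\min_{r,\lambda}\ \sup_{f^*\in\mathbb B_{\mathcal H}}\mathbb E\|\tilde f_{r,\lambda}-f^*\|_n^2\;<\;\min_{\lambda}\ \sup_{f^*\in\mathbb B_{\mathcal H}}\mathbb E\|\tilde f_{n,\lambda}-f^*\|_n^2\tag{1}$$
as soon as $K$ has a small enough positive eigenvalue. Here $\|\cdot\|_n$ is the empirical $\ell_2$ norm. This is the *free lunch* of truncation.

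In (1), the parameter is chosen first and the target second. In practice the order is reversed, since $\lambda$ is chosen from data generated by the target. The risk is not convex in $\lambda$, so the order may matter. The free lunch could therefore be an artifact of forcing KRR to use one $\lambda$ for the whole ball.

Other comparisons of truncation with ridge regularization [2, 3, 4] hold up to constant factors, which is too coarse for this question. Sharp oracle inequalities are available for Mallows' $C_p$ [5] and related procedures [6, 7, 8, 9, 10]. They imply that data-driven tuning is asymptotically *no worse* in maximum risk than the best fixed tuning. For Pinsker's filters this settles the matter, because those filters are asymptotically minimax among all estimators [11, 12]. Ridge-type filters are generally not, and their efficiency with a fixed parameter has been studied in [13, 14]. Nonconvexity of ridge tuning has been studied as a computational issue [15]. We are not aware of earlier work that finds the exact maximum risk of the best tuning rule for KRR, or decides whether it equals the right-hand side of (1).

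In this paper, we answer both questions. Standard tools reduce the problem to a game in which $\lambda$ is drawn at random, independently of the data. We first show that, for every kernel and sample size, a random $\lambda$ can be replaced by a fixed one at a small cost (Theorem 1).

We then analyze the game for eigendecay $i^{-\beta}$ (Theorem 2). A fixed parameter is optimal exactly when $\beta\le3$. Thus $C_p$ beats the minimax choice of $\lambda$ for periodic cubic smoothing splines, whereas no rule does so for linear ones.

Finally, we return to (1). Under polynomial decay, no tuning rule lets the full KRR catch up with ST-KRR, and tuning both from the data widens the gap (Theorem 3). Truncation without a penalty cannot catch up either (Proposition 2). Hence the conclusion of [1] that both regularizations are needed extends to all tuning rules.

## 2 Preliminaries

Let $K=U\operatorname{diag}(\mu_i)U^T$, with $\mu_1\ge\dots\ge\mu_n>0$ and $\mu_{n+1}:=0$. Put $\gamma=\sigma^2/n$. As in [1], the vector $z=U^Ty/\sqrt n$ satisfies $z=\theta+\xi$ with $\xi\sim N(0,\gamma I_n)$. As $f^*$ ranges over $\mathbb B_{\mathcal H}$, the mean $\theta$ ranges over
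$$\Theta=\Big\{\theta:\ \sum_i\theta_i^2/\mu_i\le1\Big\}.$$
The ST-KRR estimates $\theta_i$ by $g_iz_i$, where
$$g_i=\frac{\mu_i}{\mu_i+\lambda}\,1\{i\le r\},\qquad\lambda\in[0,\infty],\quad 0\le r\le n.$$
Its loss $\|\tilde f_{r,\lambda}-f^*\|_n^2$ and its risk are
$$\mathcal L(g)=\sum_i(g_iz_i-\theta_i)^2,\qquad R(g,\theta)=\sum_i(1-g_i)^2\theta_i^2+\gamma\sum_ig_i^2.$$
Let $h(\lambda;x)=\lambda^2x/(x+\lambda)^2$, with $h(\infty;x)=x$, and let $H(\lambda)=\max_ih(\lambda;\mu_i)$. We have $h(\lambda;x)\le\min\{x,\lambda/4\}$ and $h(\lambda;\lambda)=\lambda/4$. The formula of [1, Theorem 1] can be written as
$$\max_{\theta\in\Theta}R(g,\theta)=\max\{H(\lambda),\mu_{r+1}\}+\gamma\sum_ig_i^2.\tag{2}$$

### 2.1 Tuning rules

We consider three compact families $F$ of filters $g$: the family KRR ($r=n$), the family ST (all $r$ and $\lambda$), and the principal component family PC ($\lambda=0$).

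**Definition 1.** A *tuning rule* for $F$ is a measurable $F$-valued function $\hat g$ of the data and an independent random seed. It may depend on $K$, $\sigma$ and the radius of the ball. We set
$$M_F=\min_{g\in F}\max_{\theta\in\Theta}R(g,\theta),\qquad\widehat M_F=\inf_{\hat g}\sup_{\theta\in\Theta}\mathbb E\,\mathcal L(\hat g).$$

Two kinds of rules will be enough. The $C_p$ rule minimizes
$$C_p(g)=\sum_i(1-g_i)^2z_i^2+2\gamma\sum_ig_i$$
over $F$, and does not use the radius. We write $M_F^{C_p}$ for its maximum risk. A *blind* rule ignores the data and draws $g$ from a law $P$ on $F$. The best blind rule has maximum risk
$$\overline M_F=\min_P\Big\{\max_i\mu_i\,\mathbb E_P(1-g_i)^2+\gamma\sum_i\mathbb E_P\,g_i^2\Big\}.\tag{3}$$

**Proposition 1.** *For each of the three families, $\overline M_F=\max_{\theta\in\Theta}\min_{g\in F}R(g,\theta)$ and $\widehat M_F\le\overline M_F$. With $\Delta=\gamma\log(2+n+\mu_1/\gamma)$ and an absolute constant $C$,*
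$$|\widehat M_F-\overline M_F|+|M_F^{C_p}-\overline M_F|\le C\Big(\sqrt{\Delta\,\overline M_F}+\Delta\Big).$$

Thus, in the worst case, $C_p$ is nearly the best rule, and so is a rule that never looks at the data. The proposition combines the minimax theorem with an oracle inequality of the kind found in [7, 8, 9]. A proof is given in Appendix A.

## 3 Main results

Our first result holds for all kernels and sample sizes.

**Theorem 1.** *We have*
$$\big(\sqrt2-\tfrac12\big)\,M_{\rm KRR}\le\overline M_{\rm KRR}\le M_{\rm KRR}.$$
*Let $\lambda_*$ attain $M_{\rm KRR}$. The second inequality is strict if $\mu_j<M_{\rm KRR}$ for every $j$ with $h(\lambda_*;\mu_j)=H(\lambda_*)$.*

Since $\sqrt2-\frac12>0.914$, tuning cannot replace a large free lunch. For example, if $\mu_1=\gamma n^{1/3}$ and all other eigenvalues equal $\gamma$, then (2) gives $M_{\rm ST}\le2\gamma$ and $M_{\rm KRR}\gtrsim\gamma n^{1/3}$. By Theorem 1 and Proposition 1, the same lower bound holds for all tuning rules when $n$ is large. We do not claim that the constant $\sqrt2-\frac12$ is sharp.

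The condition for strictness says that, at its own least favorable targets, the optimally tuned KRR does worse than the zero estimator.

### 3.1 A threshold for polynomial decay

For the asymptotic results, $\sigma$ is fixed, $n\to\infty$, and we assume the following for some $\beta>1$ and $c_0,C_0>0$:
$$\mu_i\le C_0i^{-\beta}\ \text{ for all }i\le n,\qquad i^\beta\mu_i\to c_0\ \text{ whenever }i=i_n\asymp n^{1/(1+\beta)}.\tag{P}$$
For the Sobolev-1 kernel $\min(x,x')$ with $x_i=i/n$, we have $\mu_i=\big(2n\sin\frac{(2i-1)\pi}{4n+2}\big)^{-2}$, so (P) holds with $\beta=2$. For the periodic Sobolev-$\alpha$ kernel on the same design, the eigenvalues are the Fourier coefficients of the kernel up to $O(n^{-2\alpha})$, so (P) holds with $\beta=2\alpha$.

Put
$$s=1/\beta,\qquad\kappa=\Gamma(2-s)\Gamma(1+s)\le1,\qquad\ell_n=(4s\kappa c_0^s\gamma)^{1/(1+s)}.$$
For a random variable $\Lambda\in(0,\infty)$, let
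$$A(\Lambda)=4\sup_{x>0}\mathbb E\,h(\Lambda;x),\qquad V(\Lambda)=\mathbb E\,\Lambda^{-s}.$$

**Theorem 2.** *Under (P), $M_{\rm KRR}\sim(1+\beta)\ell_n/4$. Each of $\widehat M_{\rm KRR}$, $\overline M_{\rm KRR}$ and $M^{C_p}_{\rm KRR}$, divided by $M_{\rm KRR}$, converges to*
$$\rho(\beta)=\min_\Lambda\big[A(\Lambda)V(\Lambda)^\beta\big]^{1/(1+\beta)}.\tag{4}$$
*Moreover:*

*(a) $\rho(\beta)=1$ if $\beta\le3$, and $\rho(\beta)<1$ if $\beta>3$.*

*(b) If $\beta>3$, every minimizer in (4) has unbounded support.*

*(c) $1-\rho(\beta)\sim(\beta-3)^4/1024$ as $\beta\downarrow3$.*

*(d) The quantity $(1+\beta)(1-\rho(\beta))$ is at most $0.0196$ for all $\beta>1$, and at least $0.0169$ for all large $\beta$.*

To see where the number 3 comes from, note that the minimax parameter is about $\ell_n$. Its least favorable target is an eigenfunction with eigenvalue about $\ell_n$. At this target, KRR has risk about $(1+\beta)\ell_n/4$, while the zero estimator has risk about $\ell_n$.

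### 3.2 Does the free lunch survive?

Define
$$I=\frac1{\beta\kappa}\int_0^{1/4}\frac{x^{1-s}}{(1+x)^2}\,dx,\qquad J=\frac1{\beta\kappa}\int_{1/4}^1\frac{(1-x)^2\,x^{-1-s}}{4(2+x)(1+x)^2}\,dx,$$
and let $\tau(\beta)=(1-I)^{\beta/(1+\beta)}$ and $\tau_1(\beta)=(1-I-J)^{\beta/(1+\beta)}$.

**Theorem 3.** *Under (P),*
$$\frac{M_{\rm ST}}{M_{\rm KRR}}\to\tau(\beta),\qquad\limsup_{n\to\infty}\frac{M^{C_p}_{\rm ST}}{M_{\rm KRR}}\le\tau_1(\beta).$$
*For every $\beta>1$,*
$$1-\rho(\beta)<0.85\,\big(1-\tau(\beta)\big)\qquad\text{and}\qquad\frac{\tau_1(\beta)}{\rho(\beta)}<\tau(\beta).\tag{5}$$
*For all large $\beta$, we have $1-\rho(\beta)>0.73\,(1-\tau(\beta))$.*

By the first inequality in (5), ST-KRR with fixed parameters beats the full KRR under every tuning rule. By the second, the ratio of the two maximum risks is strictly smaller when both are tuned by $C_p$ than when both are tuned as in (1).

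The first conclusion can fail for other spectra.

**Example.** Let $K$ have eigenvalues $T$ and $1$, each with multiplicity $n/2$, and let $\sigma^2=2$. Then $M_{\rm KRR}$ and $\overline M_{\rm KRR}$ do not depend on $n$, and the choice $\lambda=1$ gives $M_{\rm KRR}\le3/2$. Let $o(1)$ refer to $T\to\infty$.

A filter with maximum risk at most $3/2$ must equal $1-o(1)$ on the top block, which contributes $1-o(1)$ to the variance. Any $r<n$ adds at least $1$ through the first term of (2). Hence $M_{\rm ST}=M_{\rm KRR}$ for large $T$. For $r=n$, the bottom block adds at least $(\lambda^2+1)/(1+\lambda)^2$. It follows that $M_{\rm KRR}\to3/2$ and $\lambda_*\to1$, so only the eigenvalue $1$ attains $H(\lambda_*)$.

Theorem 1 now gives $\overline M_{\rm KRR}<M_{\rm ST}$ for a large fixed $T$. By Proposition 1, $M^{C_p}_{\rm KRR}<M_{\rm ST}$ for all large even $n$.

### 3.3 Is truncation alone enough?

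Data-driven tuning helps unpenalized truncation much more than it helps KRR. It still leaves a gap.

**Proposition 2.** *Under (P),*
$$\frac{M_{\rm PC}}{M_{\rm KRR}}\to\Big(\frac{4^s}{\kappa}\Big)^{\beta/(1+\beta)},\qquad\frac{\widehat M_{\rm PC}}{M_{\rm KRR}}\to\Big(\frac{4^s}{(1+s)\kappa}\Big)^{\beta/(1+\beta)}>1.$$

This computation is close to the classical one for the ideal projection risk $\sum_i\min\{\theta_i^2,\gamma\}$; see [16]. Together with Theorem 3, it shows that neither regularization matches their combination under (P), however it is tuned. Averages of several fits, as in [10], leave the family and are not covered by this statement.

## 4 Numerical values

The table gives the limiting maximum risks relative to $M_{\rm KRR}$. The entries are evaluations of the formulas above.

| Estimator | Tuning | $\beta=2$ | $\beta=4$ |
|---|---|---|---|
| PC | fixed | 1.865 | 1.527 |
| PC | data-driven | 1.423 | 1.277 |
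| KRR | fixed | 1 | 1 |
| KRR | data-driven | 1 | 0.9999 |
| ST-KRR | fixed | 0.973 | 0.991 |
| ST-KRR | data-driven | $\le0.959$ | $\le0.985$ |

For the Sobolev-1 kernel, data-driven tuning raises the free lunch from 2.7% to at least 4.1%. For the full KRR with $\beta=4$, the gain is positive but very small: bounds (11) and (12) below give $6\cdot10^{-5}<1-\rho(4)<8\cdot10^{-5}$. We do not have a closed form for $\rho(\beta)$ when $\beta>3$, and $\tau_1$ is only an upper bound.

## 5 Proofs of the main results

We prove Theorems 1–3 here. The two propositions are proved in Appendix A.

### 5.1 Proof of Theorem 1

The second inequality is immediate. For the first, let $\Lambda\in[0,\infty]$ be random and put $b=\max_i\mathbb E\,h(\Lambda;\mu_i)$. If $b=0$ or $b=\mu_1$, then $\Lambda$ is constant. Otherwise, there is $\lambda_0\in(0,\infty)$ with $H(\lambda_0)=b$. Comparing (2) with (3), it is enough to show for each $i$ that
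$$\mathbb E\,G^2\ge\big(\sqrt2-\tfrac12\big)g^2,\qquad\text{where}\quad G=\frac{\mu_i}{\mu_i+\Lambda},\quad g=\frac{\mu_i}{\mu_i+\lambda_0}.\tag{6}$$

Let $j$ attain $H(\lambda_0)$. Put $t=\mu_i/\mu_j$, $X=\Lambda/(\Lambda+\mu_j)$ and $Y=1-G$. Let $a$ and $e=1-g$ be the values of $X$ and $Y$ at $\Lambda=\lambda_0$. Write $\|\cdot\|$ for the $L^2$ norm of a random variable. Since $b=\mu_ja^2$, we have
$$\|X\|\le a,\qquad d:=\|Y\|\le at^{-1/2}.$$
Direct substitution gives
$$tY=X+(t-1)XY,\quad\text{or equivalently,}\quad t=tX+tG+(1-t)XG.\tag{7}$$
The same identities hold with $(a,e,g)$ in place of $(X,Y,G)$.

Suppose $t\le1$. The second identity and Cauchy–Schwarz give $t\le ta+(t+(1-t)a)\|G\|$. This is an equality when $\|G\|$ is replaced by $g$, so $\|G\|\ge g$.

Suppose $t>1$, and put $q=t^{-1/2}$. If $d\le e$, then $\|G\|\ge1-d\ge g$. So assume $e<d\le aq$. The first identity in (7) gives $\mathbb EY-e\le a(1-q^2)(d-e)$. Hence
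$$g^2-\mathbb EG^2=2(\mathbb EY-e)-(d^2-e^2)\le2(d-e)\big[a(1-q^2)-e\big].$$
Let $v=1-a$, $N=v+aq^2$ and $u=aq/v$. Then $e=aq^2/N$ and $g=v/N$, and
$$0<d-e\le aq-e=\frac{v^2u(1-u)(1-q)}N,\qquad a(1-q^2)-e=\frac{v-N^2}N\le\frac{av}N.$$
In particular, $0<u<1$. Also, $(1-q)av=v\,(1-(1+u)v)\le\frac1{4(1+u)}$. Therefore
$$g^2-\mathbb EG^2\le g^2\,\frac{u(1-u)}{2(1+u)}\le\big(\tfrac32-\sqrt2\big)g^2,$$
where the maximum is attained at $u=\sqrt2-1$. This proves (6).

Now assume the condition for strictness, and suppose $\overline M_{\rm KRR}=M_{\rm KRR}$. By Proposition 1, some $\theta\in\Theta$ has risk at least $M_{\rm KRR}$ for every $\lambda$. Taking $\lambda=\lambda_*$ shows that $\theta$ is supported on the indices attaining $H(\lambda_*)$. The risk at $\lambda=\infty$ is then $\sum_j\mu_j(\theta_j^2/\mu_j)<M_{\rm KRR}$, a contradiction. ∎

### 5.2 Proof of Theorem 2

We measure eigenvalues and $\lambda$ in units of $\ell_n$, and risks in units of $\ell_n/4$. Let
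$$\nu_n=\frac{4\gamma}{\ell_n}\sum_i\delta_{\mu_i/\ell_n},\qquad\nu(dx)=\kappa^{-1}x^{-1-s}\,dx.$$

**Lemma 1.** *Under (P), every $x>0$ is the limit of some sequence $\mu_{i_n}/\ell_n$. If $\varphi\ge0$ is nondecreasing and $\nu$-integrable, then $\int\varphi\,d\nu_n\to\int\varphi\,d\nu$.*

*Proof.* For the first claim, take $i_n=\lceil(c_0/(\ell_nx))^s\rceil$. Since the eigenvalues are ordered, it follows that $\nu_n(x,\infty)$ and $\nu_n[x,\infty)$ both tend to $\beta x^{-s}/\kappa=\nu(x,\infty)$. By (P), both are at most $(C_0/c_0)^s\nu(x,\infty)$. Now apply dominated convergence to $\int_0^\infty\nu_n(\varphi>u)\,du$. ∎

We will use the identities
$$\int\Big(\frac x{x+\lambda}\Big)^2\nu(dx)=\beta\lambda^{-s},\qquad\min_{t>0}\,(tA+\beta t^{-s}V)=(1+\beta)(AV^\beta)^{1/(1+\beta)}.\tag{8}$$

*The limit.* For the moment, define $\rho$ by an infimum in (4). Since $A(t\Lambda)=tA(\Lambda)$ and $V(t\Lambda)=t^{-s}V(\Lambda)$, (8) gives
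$$(1+\beta)\rho=\inf_\Lambda\{A(\Lambda)+\beta V(\Lambda)\}.$$
For any $\Lambda$ with $V(\Lambda)<\infty$, use $\lambda=\ell_n\Lambda$ in (3) and apply Lemma 1 to $\varphi(x)=\mathbb E[x^2/(x+\Lambda)^2]$. This gives $\limsup4\overline M_{\rm KRR}/\ell_n\le(1+\beta)\rho$.

Conversely, let $\ell_n\Lambda_n$ attain (3), and pass to a subsequence along which $\overline M_{\rm KRR}/\ell_n$ tends to its liminf. By compactness of $[0,\infty]$ and the Skorokhod representation, we may assume that $\Lambda_n\to\Lambda$ almost surely. The first part of Lemma 1 and bounded convergence show that the rescaled first term of (3) has liminf at least $A(\Lambda)$.

The functions $\lambda\mapsto\int x^2(x+\lambda)^{-2}d\nu_n$ are nonincreasing and converge pointwise to $\beta\lambda^{-s}$. By Fatou's lemma, the rescaled second term has liminf at least $\beta V(\Lambda)$. In particular, $A(\Lambda)$ and $V(\Lambda)$ are finite, which forces $0<\Lambda<\infty$ almost surely. Hence $4\overline M_{\rm KRR}/\ell_n\to(1+\beta)\rho$, and $\Lambda$ attains the infimum.

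The same argument with constant $\Lambda$ gives $4M_{\rm KRR}/\ell_n\to1+\beta$. Since $\Delta=O(\log n/n)=o(\ell_n)$, Proposition 1 gives the other two limits.

*A lower bound.* For a measure $\pi$ on $(0,\infty)$ with finite mass $W$, let
$$\Phi_\pi(\lambda)=4\int h(\lambda;x)\,\pi(dx)+\beta\lambda^{-s}.$$
For all $t$ and $\Lambda$, we have $\inf\Phi_\pi\le\mathbb E\,\Phi_\pi(t\Lambda)\le tWA(\Lambda)+\beta t^{-s}V(\Lambda)$. By (8),
$$(1+\beta)\rho\ge W^{-1/(1+\beta)}\inf_{\lambda>0}\Phi_\pi(\lambda).\tag{9}$$

*Part (a).* Constant $\Lambda$ gives $\rho\le1$. For $\pi=\delta_1$, the function $\Phi_\pi$ is
$$\phi(\lambda)=\frac{4\lambda^2}{(1+\lambda)^2}+\beta\lambda^{-s}.\tag{10}$$
Its derivative has the sign of $8\lambda^{2+s}/(1+\lambda)^3-1$. This expression vanishes at $1$, increases up to $\lambda=(2+s)/(1-s)$, and then decreases to $-1$. So $\phi$ decreases to $\phi(1)=1+\beta$, then increases, and finally decreases to $4$. If $\beta\le3$, then $\inf\phi=1+\beta$, and (9) gives $\rho=1$.

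For $\beta>3$, fix $L>1$. Let $\Lambda=1$ with probability $L/(L+1)$, and $\Lambda=L$ otherwise. Put $a=\sqrt L+1/\sqrt L$ and $m=a+x/\sqrt L+\sqrt L/x$. Then
$$\frac{L+1}L\,\mathbb E\,h(\Lambda;x)=\frac x{(1+x)^2}+\frac{Lx}{(L+x)^2}=\frac{am-(a^2-4)}{m^2}\le\frac{a^2}{4(a^2-4)}=\frac{(L+1)^2}{4(L-1)^2}.$$
Consequently,
$$\rho^{1+\beta}\le\frac{L(L+1)}{(L-1)^2}\Big(1-\frac{1-L^{-s}}{L+1}\Big)^\beta=1+\frac{3-\beta+\beta L^{-s}}L+O(L^{-2}).\tag{11}$$
The remainder is uniform for bounded $\beta$. The right-hand side is less than $1$ for large $L$.

*Part (b).* Suppose a minimizer $\Lambda$ has essential supremum $\bar\lambda<\infty$. Write $A=A(\Lambda)$ and $Q(x)=4\,\mathbb E\,h(\Lambda;x)$. Fix $k\in(3,\beta)$. Choose $\eta>1$ so close to $1$ that $2ku^2>1+u$ on $[u_0,1]$, where $u_0=1/(1+\eta^2)$.

On the event $E=\{\Lambda>\bar\lambda/\eta\}$, replace $\Lambda$ by $(1-kp)\Lambda$ with probability $1-p$, and by $A/(2p)$ with probability $p$. We claim that for small $p$ this does not increase $A$ and strictly decreases $V$.

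Let $x\le\eta\bar\lambda$. On $E$, we have $u:=\Lambda/(\Lambda+x)\in[u_0,1]$. The contribution $xu^2$ is replaced by at most $x[(1-p)u_p^2+p]$, where $u_p=(1-kp)u/(1-kpu)$. This is at most $xu^2$ provided that
$$\frac{(1-p)(1+u_p)}{(1-kpu)(1+u)}\ge1.$$
At $p=0$, the left side equals $1$ and has derivative $2ku^2/(1+u)-1>0$. By compactness, the inequality holds for small $p$, uniformly over $u\in[u_0,1]$.

Let $x>\eta\bar\lambda$. The new value of $Q(x)$ is at most $Q(x)+\min\{4px,A/2\}$. Since $Q$ decreases strictly to zero on $[\bar\lambda,\infty)$, this is at most $A$ for all such $x$ once $p$ is small.

Finally, on $E$, the contribution $\Lambda^{-s}$ to $V$ becomes
$$(1-p)(1-kp)^{-s}\Lambda^{-s}+p(2p/A)^s=\Lambda^{-s}\big[1-(1-k/\beta)p+o(p)\big].$$
This proves the claim and contradicts minimality.

*Part (c).* Let $\delta=\beta-3\downarrow0$. Taking $L=((1+\beta)/\delta)^\beta$ in (11) gives
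$$1-\rho^{1+\beta}\ge\Big(\frac\delta{1+\beta}\Big)^{1+\beta}-O(\delta^6)\sim(\delta/4)^4.$$

For the converse, let $\lambda_1$ be the unique solution of $\phi(\lambda_1)=1+\beta$ in $(1,\infty)$, with $\phi$ as in (10). Define a new $L>1$ by $L^{-s}=\beta\lambda_1^{-s}/(1+\beta)$, and take $\pi=\sum_{j\ge0}L^{-j(1+s)}\delta_{L^j}$. On $(0,\lambda_1]$, we have $\Phi_\pi\ge\phi\ge1+\beta$. For $\lambda\ge\lambda_1$,
$$\Phi_\pi(\lambda)=\frac{4\lambda^2}{(1+\lambda)^2}+L^{-s}\Phi_\pi(\lambda/L)\ge(1+\beta)(1-L^{-s})+L^{-s}\Phi_\pi(\lambda/L).$$
Induction over the intervals $(0,L^j\lambda_1]$ gives $\Phi_\pi\ge1+\beta$ everywhere. By (9),
$$1-\rho^{1+\beta}\le L^{-1-s}=\Big(\frac{\beta\lambda_1^{-s}}{1+\beta}\Big)^{1+\beta}.\tag{12}$$
When $\beta=3$, we have $\phi>4$ on $(1,\infty)$. Hence $\lambda_1\to\infty$ as $\delta\downarrow0$. The equation defining $\lambda_1$ reads $\beta\lambda_1^{-s}=\delta+O(1/\lambda_1)$, so $\beta\lambda_1^{-s}\sim\delta$. Thus $1-\rho^{1+\beta}\sim(\delta/4)^4$, which gives (c).

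*Part (d).* Take $L=64$ in the first inequality of (11) and let $\beta\to\infty$. This gives
$$\liminf_{\beta\to\infty}\,(1+\beta)(1-\rho)\ge\frac{\log64}{65}-\log\frac{64\cdot65}{63^2}=0.01698\ldots$$

For the uniform bound, use the probability measure
$$\pi=\frac{60}{61}\sum_{j\ge0}61^{-j}\,\delta_{1.1\cdot61^j}.$$
Let $c=264/61$ and $u(\lambda)=\lambda/(\lambda+1.1)$. Since $\beta\lambda^{-s}\ge\beta-\log\lambda$, we have $\Phi_\pi\ge\beta+\Psi$, where
$$\Psi(\lambda)=c\sum_{j\ge0}u(\lambda/61^j)^2-\log\lambda.$$
By (9), it is enough to show that $\Psi\ge0.9804$. Let $\psi(\lambda)=cu(\lambda)^2-\log\lambda\le\Psi(\lambda)$. As a function of $\log\lambda$, the term $u^2$ has first derivative $2u^2(1-u)$ and second derivative $2u^2(1-u)(2-3u)$. We consider four ranges.

1. Let $\lambda\le1.1$. Then $u\le\frac12$, so $\log(\lambda/1.1)=\log\frac u{1-u}\le4u-2$. Hence
$$\psi\ge cu^2-4u+2-\log1.1\ge2-\tfrac{61}{66}-\log1.1=0.98044\ldots$$

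2. Let $1.1\le\lambda\le17$. The expression $2cu^2(1-u)-1$ is positive at $u=\frac12$ and changes sign once on $[\frac12,1]$. So the minimum of $\psi$ on this range is at an endpoint. The left endpoint is covered above, and $\psi(17)>0.984$.

3. Let $17\le\lambda\le43$. Here $\psi$ is concave in $\log\lambda$, and $u(\lambda/61)^2$ is convex. Bounding the latter by its tangent at $\lambda=33.55$, where $u(\lambda/61)=\frac13$, gives
$$\Psi(\lambda)\ge\psi(\lambda)+c\Big(\frac19+\frac4{27}\log\frac\lambda{33.55}\Big).$$
The right side is concave in $\log\lambda$. Its values at the endpoints are $1.029\ldots$ and $0.993\ldots$

4. Let $\lambda\ge43$. Then $\Psi(\lambda)-\Psi(\lambda/61)=cu(\lambda)^2-\log61>4.114-4.111>0$. Iterating reduces this range to the first three. ∎

### 5.3 Proof of Theorem 3

*Fixed parameters.* Take $\lambda=t\ell_n$ and keep the eigenvalues above $\lambda/4$. In units of $\ell_n/4$, the first term of (2) is at most $t$. By Lemma 1, the second tends to $\beta(1-I)t^{-s}$.

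Conversely, take optimal parameters $(r,\lambda)$ and pass to a subsequence along which $\lambda/\ell_n$ and $4\mu_{r+1}/\ell_n$ converge in $[0,\infty]$. Let $t$ be the larger limit. By Lemma 1, the rescaled first term of (2) has liminf at least $t$, so $t<\infty$. For each $t'>t$, the optimal filter is eventually at least as large, coordinatewise, as the filter just constructed for $t'$. So the second term has liminf at least $\beta(1-I)t^{-s}$. By (8), $M_{\rm ST}/M_{\rm KRR}\to\tau$.

*A random truncation level.* Let $p(x)=0$ for $x\le\frac14$, let $p(x)=1$ for $x\ge1$, and let
$$p(x)=1-\frac{(1-x)^2}{4x^2(2+x)},\qquad\tfrac14\le x\le1.$$
This function is continuous and nondecreasing. Take $\lambda=t\ell_n$ and $r=\#\{i:p(\mu_i/\lambda)>\Omega\}$, with $\Omega$ uniform on $(0,1)$. An eigenvalue $\mu_i=\lambda x$ is then kept with probability $p(x)$, and
$$\mu_i\,\mathbb E(1-g_i)^2=\lambda\,\frac{x+(1-p(x))\,x^2(2+x)}{(1+x)^2}\le\frac\lambda4,$$
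with equality for $x\in[\frac14,1]$. By Lemma 1, the rescaled second term of (3) tends to $\beta(1-I-J)t^{-s}$. Optimizing over $t$ by (8) and applying Proposition 1 gives the bound $\tau_1$.

*Comparing the constants.* Since $\kappa\le1$ and $x^{-s}\ge1$ on $(0,1]$,
$$\beta I\ge\int_0^{1/4}\frac{x\,dx}{(1+x)^2}=\log\tfrac54-\tfrac15=0.02314\ldots\tag{13}$$
Similarly, by partial fractions,
$$\begin{aligned}\beta J&\ge\frac14\int_{1/4}^1\Big[\frac1{2x}-\frac9{2(2+x)}+\frac4{1+x}-\frac4{(1+x)^2}\Big]dx\\&=\tfrac14\big(\log2-\tfrac92\log\tfrac43+4\log\tfrac85-\tfrac65\big)=0.01964\ldots\end{aligned}$$
Bernoulli's inequality and Theorem 2(d) now give
$$1-\tau\ge\frac{\beta I}{1+\beta}>\frac{1-\rho}{0.85},\qquad\frac{\tau_1}\tau\le(1-J)^{\beta/(1+\beta)}\le1-\frac{\beta J}{1+\beta}<\rho.$$
This proves (5). As $\beta\to\infty$, both $\beta I$ and $(1+\beta)(1-\tau)$ tend to the constant in (13). The last claim follows from Theorem 2(d), since $0.73\times0.02315<0.0169$. ∎

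## Appendix A. Remaining proofs

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent and centered, with variances $v_i$. For $\eta>0$ and an absolute constant $C$,*
$$\mathbb E\sup_a\Big\{\Big|\sum_ia_iX_i\Big|-\eta\sum_ia_i^2v_i\Big\}\le\frac C\eta\log\Big(2+\eta^2\sum_iv_i\Big),$$
*where the supremum is over monotone sequences $a\in[0,1]^n$.*

*Proof.* By reversing the order, it is enough to treat nonincreasing $a$. Let $t_i=\eta^2(v_1+\dots+v_i)$. Form the blocks $B_0=\{i:t_i\le1\}$ and $B_k=\{i:2^{k-1}<t_i\le2^k\}$ for $k\ge1$, discarding empty ones. Let $i_k=\min B_k$, and let $S_k$ be the largest absolute partial sum of the $X_i$ within $B_k$.

Doob's inequality gives $\mathbb ES_k^2\le2^{k+2}/\eta^2$, and Abel summation gives $|\sum_{i\in B_k}a_iX_i|\le a_{i_k}S_k$. Moreover,
$$\sum_{k\ge1}2^ka_{i_k}^2\le4\eta^2\sum_ia_i^2v_i.$$
Indeed, both sides are linear in $(a_i^2)$, so it suffices to check indicators of $\{1,\dots,j\}$. For these, the left side is at most $4t_j$.

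Since $a_{i_k}S_k\le2^ka_{i_k}^2/(4\eta)+\eta2^{-k}S_k^2$, the supremum is at most $S_0+\eta\sum_{k\ge1}2^{-k}S_k^2$. Each term has mean at most $4/\eta$, and there are $O(\log(2+t_n))$ terms. ∎

**Proof of Proposition 1.** Put $\pi_i=\theta_i^2/\mu_i$. The risk $\mathbb E_PR(g,\theta)$ is continuous and affine in each of $P$ and $\pi$, and both range over compact convex sets. The minimax theorem gives $\overline M_F=\max_\theta\min_gR(g,\theta)$. Blind rules are tuning rules, so $\widehat M_F\le\overline M_F$.

Fix $\theta\in\Theta$, so that $\|\theta\|^2\le\mu_1$. With $\bar g_i=1-g_i$ and $\zeta_i=\xi_i^2-\gamma$,
$$\begin{aligned}\mathcal L(g)-R(g,\theta)&=\sum_ig_i^2\zeta_i-2\sum_i(\bar g_i-\bar g_i^2)\theta_i\xi_i,\\C_p(g)-\|\xi\|^2-R(g,\theta)&=\sum_i(g_i^2-2g_i)\zeta_i+2\sum_i\bar g_i^2\theta_i\xi_i.\end{aligned}$$
The sequences $g$, $g^2$, $\bar g$ and $\bar g^2$ are monotone. For $0<\varepsilon\le\frac12$, apply Lemma 2 with $\eta=\varepsilon/(8\gamma)$ to $(\zeta_i)$ and to $(\theta_i\xi_i)$, whose variances are $2\gamma^2$ and $\gamma\theta_i^2$. We obtain a random variable $Z\ge0$ with $\mathbb EZ\le C\Delta/\varepsilon$, such that both differences are at most $\varepsilon R(g,\theta)+Z$ in absolute value, simultaneously for all $g\in F$.

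Let $R_*=\min_gR(g,\theta)$. Every rule satisfies $\mathcal L(\hat g)\ge(1-\varepsilon)R_*-Z$. The $C_p$ rule satisfies $(1-\varepsilon)R(\hat g,\theta)\le(1+\varepsilon)R_*+2Z$, and hence $\mathcal L(\hat g)\le(1+7\varepsilon)R_*+7Z$. Take expectations and suprema over $\theta$. The result follows from $\widehat M_F\le M_F^{C_p}$, with $\varepsilon=\min\{\frac12,(\Delta/\overline M_F)^{1/2}\}$. ∎

**Proof of Proposition 2.** For a random truncation level, $p_i=P(r\ge i)$ can be any nonincreasing sequence in $[0,1]$. The objective in (3) is $\max_i\mu_i(1-p_i)+\gamma\sum_ip_i$. Hence
$$M_{\rm PC}=\inf_{b>0}\Big\{b+\gamma\sum_i1\{\mu_i>b\}\Big\},\qquad\overline M_{\rm PC}=\inf_{b>0}\Big\{b+\gamma\sum_i(1-b/\mu_i)_+\Big\}.$$
Put $b=t\ell_n/4$. By Lemma 1, the rescaled second terms converge to $\beta t^{-s}4^s/\kappa$ and $\beta t^{-s}4^s/((1+s)\kappa)$, respectively. They are nonincreasing in $t$, so the infima converge as well. Now apply (8) and Proposition 1. The final inequality holds because $4^s>1+s$ and $\kappa\le1$. ∎
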